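# The Johnson–Lindenstrauss Lemma in $L_1$: Euclidean Sets That Need Almost $n^2$ Dimensions

Claude

*Autonomous unpublished manuscript*

> Any $n$ points of Euclidean space can be mapped into $k=O(\epsilon^{-2}\ln n)$ dimensions so that the $L_1$ distances between the images match the original $L_2$ distances within a factor of $1\pm\epsilon$. Exact equality can be achieved with $k=\binom n2$. Known lower bounds stop at order $n$, where the corresponding $L_2$–$L_2$ problem becomes trivial. We show that the $L_2$–$L_1$ problem continues to get harder: every map, linear or not, needs $\min\{\epsilon^{-2},\,n\epsilon^{-1/2},\,n^2\}^{1-o(1)}$ dimensions on some Euclidean set. Thus the Gaussian projection has the optimal exponent for all $\epsilon\ge n^{-2/3}$, and the optimal dimension for isometric embedding is $n^{2-o(1)}$. For every fixed $\delta>0$, the bound $n^{2-\delta}$ holds for sets lying in a Euclidean space of bounded dimension. We also show that the order $\epsilon^{-2}\ln n$ is exact when $\epsilon\ge n^{-1/2+\delta}$.

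## 1 Introduction

Random projection replaces $n$ points of $\mathbf R^p$ by $n$ points of $\mathbf R^k$ with nearly the same pairwise distances. The cost of storing and comparing the projected points is governed by $k$, so one wants to know how small $k$ can be.

When the $L_2$ norm is used in both spaces, the answer is known. The lemma of [Johnson and Lindenstrauss, 1984] gives $k=O(\epsilon^{-2}\ln n)$. The lower bounds of [Larsen and Nelson, 2017] and [Alon and Klartag, 2017], together with the upper bound of [Jain, 2026], show that the optimal order is $\min\{n,\epsilon^{-2}\ln(2+\epsilon^2n)\}$. The cost stops growing at $\epsilon=n^{-1/2}$, because $n$ points span at most $n-1$ dimensions.

It is often preferable to use the $L_1$ norm for the projected points. That $O(\epsilon^{-2}\ln n)$ dimensions still suffice goes back to the concentration estimates of [Figiel et al., 1977]. Fast and sparse versions appear in [Ailon and Chazelle, 2006] and [Matoušek, 2008], and [Rojo and Nguyen, 2010] give an explicit dimension for Gaussian matrices.

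Less is known about what is necessary. For any fixed target norm, [Chiclana and Iwen, 2025] prove a lower bound of order $\epsilon^{-2}\ln(\epsilon^2n)/\ln(1/\epsilon)$. For $\epsilon=0$, counting parameters gives $k\ge n/2$. The quadratic lower bound of [Ball, 1990] concerns general subsets of $L_1$, while the lower bound of [Bourgain et al., 1989] concerns linear embeddings of a whole Euclidean space. We know of no earlier superlinear lower bound for Euclidean point sets.

The following notation is used throughout. The $L_2$ and $L_1$ norms are $\|\cdot\|$ and $\|\cdot\|_1$. For $0\le\epsilon\le1/2$, an *$\epsilon$-embedding* of $V\subset\mathbf R^p$ is any map $f:V\to\mathbf R^k$ such that
$$(1-\epsilon)\|u-v\|\le\|f(u)-f(v)\|_1\le(1+\epsilon)\|u-v\|\qquad(u,v\in V).$$
The map may be nonlinear and may depend on $V$. Let $k(n,\epsilon)$ be the least $k$ for which every Euclidean set of at most $n$ points has an $\epsilon$-embedding. Negative powers of $\epsilon=0$ are read as $+\infty$.

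Our main result is
$$k(n,\epsilon)\ge\min\{\epsilon^{-2},\,n\epsilon^{-1/2},\,n^2\}^{1-o(1)},$$
where the $o(1)$ tends to zero as the minimum grows. This determines $k(n,\epsilon)$ up to a factor $n^{o(1)}$ for $\epsilon\ge n^{-2/3}$ and for $\epsilon\le n^{-2}$.

Section 2 recalls the upper bounds and the description of $L_1$ distances by cuts. Section 3 proves the main result. Section 4 gives the exact order at moderate accuracy, and Section 5 compares the bounds. The technical proofs are in the Appendix.

## 2 The $L_2$–$L_1$ Johnson–Lindenstrauss Lemma

Two upper bounds serve as benchmarks.

**Gaussian version** ([Rojo and Nguyen, 2010, Theorem 4.1] and a union bound). *There is an absolute constant $C$ such that $k(n,\epsilon)\le C\epsilon^{-2}\ln n$ for $n\ge2$ and $0<\epsilon\le1/2$.*

**Isometric version** [Ball, 1990]. *Every $n$-point subset of $L_1$ embeds isometrically in $(\mathbf R^k,\|\cdot\|_1)$ with $k=\binom n2$.*

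Euclidean space embeds isometrically in $L_1$, so the second statement gives $k(n,\epsilon)\le\binom n2$ for all $\epsilon$.

We next recall the cut representation (see [Deza and Laurent, 1997]). Let $V$ be finite and $f:V\to\mathbf R^k$. The *cuts* of $f$ are the sets $\{v:f_i(v)>t\}$ with $\min f_i\le t<\max f_i$. They form $k$ chains under inclusion. Lebesgue measure in $t$, summed over $i$, gives a finite measure $\mu$ on cuts with
$$\|f(u)-f(v)\|_1=\int|1_A(u)-1_A(v)|\,d\mu(A).\tag{1}$$
Suppose that $\alpha,\beta:V\to\mathbf C$ each sum to zero, and write $\alpha(A)=\sum_{v\in A}\alpha(v)$. The integrand in (1) equals its own square, so expanding it gives
$$\int\alpha(A)\overline{\beta(A)}\,d\mu(A)=-\frac12\sum_{u,v}\alpha(u)\overline{\beta(v)}\,\|f(u)-f(v)\|_1.\tag{2}$$

Say that $A$ *breaks* the pair $(u,v)$ if $1_A(u)=1_A(v)\ne1_A(\frac{u+v}2)$. When these three points lie in $V$, the measure of such cuts is half the slack in the triangle inequality for their images. For an $\epsilon$-embedding, therefore,
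$$\mu\{A:A\text{ breaks }(u,v)\}\le\epsilon\|u-v\|.\tag{3}$$
The idea of using nearly tight triangle inequalities to force structure on cuts comes from [Cheeger and Kleiner, 2010] and [Lee and Raghavendra, 2010]. A quantitative version for the Heisenberg group is in [Cheeger et al., 2011].

The Euclidean distance has a cut representation of its own, the Crofton formula. Let $(Z,Z_0)$ be standard Gaussian in $\mathbf R^{2d}\times\mathbf R$. Let $\rho$ be the law of $Z/Z_0$ after the probability is reweighted by $|Z_0|/E|Z_0|$. Then $\rho$ has a density and a finite first moment, and $\int|s-\xi\cdot x|\,d\rho(\xi)=\|(x,s)\|$. With $H_{\xi,b}=\{(x,s):s\ge\xi\cdot x+b\}$, it follows that
$$\|u-v\|=\iint|1_{H_{\xi,b}}(u)-1_{H_{\xi,b}}(v)|\,db\,d\rho(\xi).\tag{4}$$
Hence (2) also holds for these half-spaces, with $\|u-v\|$ on the right.

## 3 Improvement on the lower bound beyond dimension $n$

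The main tool is the following Lemma, proved in the Appendix. It says that a set which breaks few lattice pairs differs from an exact half-space in few lattice points.

**Lemma 3.1.** *Let $\Lambda\subset\mathbf R^p$ be a lattice and $K$ an origin-symmetric convex body. Suppose that $A\subset\mathbf R^p$ breaks $N$ ordered pairs of points of $(4p+3)K\cap\Lambda$. Then there is a half-space $G$ with*
$$|(A\triangle G)\cap K\cap\Lambda|\le(p+2)\sqrt{8N}.$$

**Theorem 3.2.** *For every integer $d\ge30$ there is $c_d>0$ with the following property. For all $n\ge2$ and $0\le\epsilon\le1/2$, there is a set $V\subset\mathbf R^{2d+1}$ of at most $n$ points such that every $\epsilon$-embedding of $V$ has*
$$k\ge c_d\,\min\{\epsilon^{-2},\,n\epsilon^{-1/2},\,n^2\}^{1-20/d}.$$

Letting $d$ grow and using the upper bounds of Section 2 gives the following.

**Corollary 3.3.** *As $n\to\infty$, $k(n,\epsilon)=n^{2-o(1)}$ uniformly for $0\le\epsilon\le n^{-2}$. For each fixed $0<\alpha\le2/3$, $k(n,n^{-\alpha})=n^{2\alpha+o(1)}$.*

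The hard set consists of two grids that share a vertical axis. On each grid, a typical cut is close to a half-space, whose slope can be located among $M$ cells by linear measurements. Here $M$ is almost $n$. The distances between the two grids force the pair of slopes to be spread over many of the $M^2$ pairs of cells, while one coordinate of $f$ can visit only a few.

**Proof of Theorem 3.2.** Fix $d$, and let $q$ be a large integer. Constants in $\lesssim$, $\gtrsim$ and $O(\cdot)$ depend only on $d$. A term $o(1)$ tends to zero as $q\to\infty$, at a rate depending only on $d$.

*Step 1: the point set.* Put
$$\Lambda=\mathbf Z^d\times q^{-1}\mathbf Z,\qquad K=[-2q,2q]^d\times[-q^2,q^2],$$
$$Q=K\cap\Lambda,\qquad Q^*=(4d+7)K\cap\tfrac12\Lambda.$$
Define maps into $\mathbf R^d\times\mathbf R^d\times\mathbf R$ by $\iota_1(w,s)=(w,0,s)$ and $\iota_2(w,s)=(0,w,s)$, and let
$$V_q=\iota_1(Q^*)\cup\iota_2(Q^*).$$
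Both $|Q|$ and $|V_q|$ have order $q^{d+3}$, and $V_q$ has diameter $O(q^2)$. Let $M=q^d$. We will show that if $q\ge q_0(d)$ and $\epsilon\le q^{-16}$, then every $\epsilon$-embedding $f$ of $V_q$ satisfies
$$k\ge q^{-14}\min\{\epsilon^{-2},\,M\epsilon^{-1/2},\,M^2\}.\tag{5}$$
Fix such an $f$, and normalize its cut measure by $\nu=q^{-2}\mu$.

*Step 2: column sums.* Fix a smooth real function $\varphi$ supported in $(-1/4,1/4)$ with $\int\varphi^2=1$. Put
$$\psi(t)=\varphi(t/q^2)e^{it},\qquad\kappa_s=\psi(s)-\psi(s+1/q)\quad(s\in q^{-1}\mathbf Z).$$
Then $\sum\kappa_s=0$, $|\kappa_s|\lesssim1/q$ and $\sum|\kappa_s|\lesssim q^2$.

Let $W=\{-q,\dots,q\}^d$. For a cut $A$ and $j=1,2$, define
$$F_A^j(w)=\sum_s\kappa_s\,1_A(\iota_j(w,s))\qquad(w\in W).$$
For the half-space $\{s\ge\theta\cdot w+b\}$, this sum telescopes to
$$g_{\theta,b}(w)=\psi\big(q^{-1}\lceil q(\theta\cdot w+b)\rceil\big).$$
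For its complement, the sum is $-g_{\theta,b}(w)$. Write $\xi=(\xi^1,\xi^2)$. Comparing (2) with its Euclidean counterpart gives, for $j,l\in\{1,2\}$,
$$\int F_A^j(w)\overline{F_A^l(w')}\,d\nu=q^{-2}\iint g_{\xi^j,b}(w)\overline{g_{\xi^l,b}(w')}\,db\,d\rho+O(q^4\epsilon).\tag{6}$$

Let $\chi_\theta(w)=e^{i\theta\cdot w}$. For $g:W\to\mathbf C$, put
$$\langle g\rangle=\frac1M\sum_{w\in W}g(w),\qquad\|g\|_*=\inf\Big\{\sum_r|\lambda_r|:g=\sum_r\lambda_r\chi_{\theta_r}\text{ on }W\Big\}.$$
The norm $\|\cdot\|_*$ is submultiplicative, and $\max|g|\le\|g\|_*\le|W|\max|g|$.

The next two Lemmas are proved in the Appendix. They show that the column sums of half-spaces, and then those of the cuts of $f$, are close to multiples of characters.

**Lemma 3.4.** *For all $\theta\in\mathbf R^d$ and $b\in\mathbf R$,*
$$\|g_{\theta,b}-\psi(b)\chi_\theta\|_*\lesssim\frac{\ln q}q+\min\Big\{1,\frac{\|\theta\|}q\Big\}.$$

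**Lemma 3.5.** *For each cut $A$ and $j=1,2$, one can write $F_A^j=g^j+h^j$ and choose $\gamma^j\in\mathbf C$ and $\theta^j\in\mathbf R^d$, all depending on $A$, so that:*

a) *$\|g^j\|_*\lesssim1$ and $|\gamma^j|\lesssim1$, and both vanish outside a set of cuts of $\nu$-measure $O(1)$;*

b) *$\int\langle|h^j|+|h^j|^2\rangle\,d\nu\lesssim q^4\sqrt\epsilon$;*

c) *$\int\|g^j-\gamma^j\chi_{\theta^j}\|_*\,d\nu=o(1)$;*

d) *$\int|\gamma^j|^2d\nu=1+o(1)$ and $\int|\gamma^1-\gamma^2|^2d\nu=o(1)$.*

The agreement of $\gamma^1$ and $\gamma^2$ comes from the shared axis. It prevents different cuts from cancelling one another. Define $d\omega=|\gamma^1|^2d\nu$, a positive measure of total mass $1+o(1)$.

*Step 3: the distribution of the slopes.* We use the positivity of the Fejér kernel, as in classical lower bounds for exponential sums [Montgomery, 1994]. For $a\in(\mathbf Z/q\mathbf Z)^d$, let
$$L_a(g)=\frac1M\sum_{w\in W}\tau(w)e^{-2\pi i\,a\cdot w/q}g(w),\qquad\tau(w)=\prod_{r=1}^d\Big(1-\frac{|w_r|}q\Big).$$
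Then
$$J_a(\theta):=L_a(\chi_\theta)=\prod_{r=1}^dJ\Big(\theta_r-\frac{2\pi a_r}q\Big),\qquad J(t)=\Big(\frac{\sin(qt/2)}{q\sin(t/2)}\Big)^2.$$
The $M$ functions $J_a$ are nonnegative and sum to $1$. Each has mean $1/M$ on the torus $(\mathbf R/2\pi\mathbf Z)^d$. Define the *cell* $a(\theta)$ by taking $2\pi a(\theta)/q$ to be a grid point nearest to $\theta$ on this torus. Then $J_{a(\theta)}(\theta)\ge(2/\pi)^{2d}$.

For a set $T$ of pairs of cells, let
$$P_T(\theta,\theta')=\sum_{(a,a')\in T}J_a(\theta)J_{a'}(\theta')\in[0,1].$$
The following comparison is also proved in the Appendix.

**Lemma 3.6.** *Suppose that every row and every column of $T$ has at most $D$ entries. Then, for $j,l\in\{1,2\}$,*
$$\int P_T(\theta^j,\theta^l)\,d\omega=\int P_T(\xi^j,\xi^l)\,d\rho+o(1)+O\big(q^4D\sqrt\epsilon+q^4\epsilon\sqrt{|T|}\big),$$
*where the $o(1)$ is uniform in $T$.*

*Step 4: each coordinate visits few cells.* By Lemma 3.5 b) and c), we can choose $\lambda=o(1)$ with $\lambda\ge q^{-1/2}$ and
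$$\int\langle|F_A^j-\gamma^j\chi_{\theta^j}|\rangle\,d\nu\le\lambda^3\qquad(j=1,2).$$
Call $A$ *regular* if, for both $j$,
$$|\gamma^j|\ge\lambda\quad\text{and}\quad\langle|F_A^j-\gamma^j\chi_{\theta^j}|\rangle\le\lambda^2.$$
The second condition fails on $\nu$-measure at most $2\lambda$. Where the first fails, $|\gamma^1|^2\le2\lambda^2+2|\gamma^1-\gamma^2|^2$. Parts a) and d) of Lemma 3.5 now give
$$\omega\{\text{regular cuts}\}=1+o(1).\tag{7}$$

Let $T_0$ be the set of pairs $(a(\theta^1),a(\theta^2))$ arising from regular cuts. We claim that
$$|T_0|\lesssim kq^4.\tag{8}$$
Split each of the $k$ chains into at most $2q^3+1$ classes, according to the integer part of
$$q^3\big(|A\cap\iota_1(Q)|+|A\cap\iota_2(Q)|\big)/|Q|.$$
Two cuts $A,\tilde A$ in one class are nested, so they differ in at most $q^{-3}|Q|\lesssim M$ points of each copy of $Q$. Consequently $\langle|F_A^j-F_{\tilde A}^j|\rangle\lesssim1/q\le\lambda^2$.

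If both cuts are regular, it follows that $\langle|\gamma^j\chi_{\theta^j}-\tilde\gamma^j\chi_{\tilde\theta^j}|\rangle\lesssim\lambda^2$. Apply $L_a$ with $a=a(\theta^j)$. Since $|L_a(g)|\le\langle|g|\rangle$, $|\gamma^j|\ge\lambda$ and $|\tilde\gamma^j|\lesssim1$, we obtain $J_a(\tilde\theta^j)\gtrsim\lambda$.

For fixed $\tilde A$, only $O(1/\lambda)$ cells satisfy this inequality, because the $J_a$ sum to $1$. Each class therefore contributes $O(\lambda^{-2})=O(q)$ pairs, which proves (8).

*Step 5: proof of (5).* Suppose that (5) fails. By (8),
$$|T_0|\lesssim q^{-10}\min\{\epsilon^{-2},\,M\epsilon^{-1/2},\,M^2\}.$$
Put $D=\max\{1,\,q|T_0|/M\}$. Then $q^4D\sqrt\epsilon$ and $q^4\epsilon\sqrt{|T_0|}$ are both $o(1)$.

Let $B_1$ be the set of rows, and $B_2$ the set of columns, in which $T_0$ has more than $D$ entries. Each has size at most $\min\{|T_0|,M/q\}$. Let $T$ be obtained from $T_0$ by deleting these rows and columns, and let $T_j=\{(a,a):a\in B_j\}$. Consider
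$$P(\theta^1,\theta^2)=P_T(\theta^1,\theta^2)+P_{T_1}(\theta^1,\theta^1)+P_{T_2}(\theta^2,\theta^2).$$
Applying Lemma 3.6 to each term gives
$$\int P(\theta^1,\theta^2)\,d\omega=\int P\,d\rho+o(1).$$

The function $P$ takes values in $[0,3]$, and its mean on the $2d$-dimensional torus is at most $|T_0|/M^2+2/q=o(1)$. The image of $\rho$ on that torus is a fixed absolutely continuous measure. Hence the right side is $o(1)$.

On the other hand, every regular cut has $P(\theta^1,\theta^2)\ge(2/\pi)^{4d}$. For large $q$ this contradicts (7), and (5) follows.

*Step 6: the choice of $q$.* Let
$$R=\min\{\epsilon^{-2},n\epsilon^{-1/2},n^2\},\qquad n_1=\min\{n,\epsilon^{-2}\}.$$
Then $n_1\le R\le n_1^2$, and replacing $n$ by $n_1$ does not change $R$. Choose $C=C(d)\ge1$ with $|V_q|\le Cq^{d+3}$ for all $q\ge1$, and set $q=\lfloor(n_1/C)^{1/(d+3)}\rfloor$.

If $q<q_0(d)$, then $R$ is bounded, and a two-point set proves the Theorem for small $c_d$. Otherwise $|V_q|\le n$, $\epsilon\le n_1^{-1/2}\le q^{-16}$ and $M\gtrsim n_1q^{-3}$. Then (5) gives $k\gtrsim q^{-20}R\ge R^{1-20/d}$. $\qquad\Box$

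## 4 $L_2$–$L_1$ norm at moderate accuracy

When $\epsilon$ is polynomially larger than $n^{-1/2}$, the Gaussian bound is optimal up to a constant factor.

**Theorem 4.1.** *For every $0<\delta<1/2$ there is $c_\delta>0$ such that, whenever $n^{-1/2+\delta}\le\epsilon\le1/2$,*
$$c_\delta\,\epsilon^{-2}\ln n\le k(n,\epsilon)\le C\epsilon^{-2}\ln n.$$

For the $L_1$ norm and this range of $\epsilon$, the Theorem removes the factor $\ln(1/\epsilon)$ lost in [Chiclana and Iwen, 2025]. The proof is in the Appendix. Like theirs, it uses the point sets and counting scheme of [Larsen and Nelson, 2017]. The new step is to cover the target ball at a constant radius, and then count inside each small ball using the Hilbert space structure given by the cuts.

## 5 Concluding remarks

Table 1 compares the bounds when $\epsilon=n^{-\alpha}$. Each entry is an exponent of $n$, with factors $n^{o(1)}$ omitted.

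**Table 1.** Comparison of the bounds for $k(n,n^{-\alpha})$.

| Accuracy | Earlier lower bound | Theorem 3.2 | Upper bound | $L_2$–$L_2$ optimum |
|---|---|---|---|---|
| $0<\alpha\le1/2$ | $2\alpha$ | $2\alpha$ | $2\alpha$ | $2\alpha$ |
| $1/2\le\alpha\le2/3$ | $1$ | $2\alpha$ | $2\alpha$ | $1$ |
| $2/3<\alpha<2$ | $1$ | $1+\alpha/2$ | $\min\{2\alpha,2\}$ | $1$ |
| $\alpha\ge2$, or $\epsilon=0$ | $1$ | $2$ | $2$ | $1$ |

For $\alpha<1/2$, Theorem 4.1 shows that changing the target norm from $L_2$ to $L_1$ affects only the constant. For every $\alpha>1/2$, the change costs a power of $n$. At $\epsilon=0$, Euclidean sets are as hard to embed as arbitrary subsets of $L_1$, up to a factor $n^{o(1)}$.

The range $2/3<\alpha<2$ is not settled here. The term $n\epsilon^{-1/2}$ comes from the square root in Lemma 3.1, and we do not know whether other point sets remove it. We also leave open whether $k(n,0)$ is at least a constant multiple of $n^2$.

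## Appendix A. Proofs

**Proof of Lemma 3.1.** We use two classical results.

- [Kirchberger, 1903]: if the convex hulls of two finite sets in $\mathbf R^p$ meet, then the same is true for subsets having at most $p+2$ points in total.
- The Steinitz lemma, in the form of [Grinberg and Sevast'yanov, 1980]: vectors in an origin-symmetric convex body $B\subset\mathbf R^p$ that sum to zero can be ordered so that all partial sums lie in $pB$.

Call $E\subset K\cap\Lambda$ an *obstruction* if $|E|\le p+2$ and the convex hulls of $E\cap A$ and $E\setminus A$ meet. Take a maximal family of disjoint obstructions, and let $m$ be its size. By Kirchberger's theorem, $A$ agrees with a half-space on the remaining points. It suffices to show that $m^2\le8N$, and we may assume $m\ge1$.

Each obstruction carries two probability measures with the same mean, one on $E\cap A$ and one on $E\setminus A$. Their weights can be taken rational, since the defining equations are rational in lattice coordinates. Average over the family. This gives two distributions with the same mean and rational atoms of size at most $1/m$, one inside $A$ and one outside.

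Let $y$ have the first distribution and $x,x'$ the second, all independent. Put $v=y-x$. Then $v\in2K$ and $Ev=0$.

*Case 1: $P(x'+v\in A)\le1/4$.* By the symmetry between $x$ and $x'$, with probability at least $1/2$ both points $y\pm(x'-x)$ lie outside $A$. Their midpoint $y$ is in $A$, so the pair is broken. The ordered pair determines $y$ and $x'-x$, so each pair has probability at most $m^{-2}$. Hence $N\ge m^2/2$.

*Case 2: $P(x'+v\in A)>1/4$.* Define
$$I(v)=\#\{z\in K\cap\Lambda:z\notin A,\ z+v\in A\},$$
$$U(v)=\#\{z\in(4p+1)K\cap\Lambda:z\in A,\ z+v\notin A\}.$$
Since the atoms of $x'$ are at most $1/m$, we have $EI(v)\ge m/4$.

We claim that $EI(v)\le EU(v)$. The law of $v$ is uniform on a finite list $v_1,\dots,v_t$, with repetitions, whose sum is zero. Order the list so that its partial sums lie in $2pK$. From each point of $(2p+1)K\cap\Lambda$, follow the closed walk with these steps. Each walk enters $A$ as often as it leaves $A$.

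For fixed $r$, the positions of these walks just before step $r$ are distinct, cover $K\cap\Lambda$, and lie in $(4p+1)K$. The total number of entries is therefore at least $\sum_rI(v_r)$, and the total number of exits is at most $\sum_rU(v_r)$. This proves the claim.

Now suppose that $z$ is counted by $U(y-x)$. The pair $(z,y)$ lies inside $A$, the pair $(z+y-x,x)$ lies outside $A$, and they have the same midpoint. One of them is broken. Thus $U(y-x)\le N(y)+N(x)$, where $N(u)$ counts the broken pairs with second entry $u$. Taking expectations gives $m/4\le2N/m$. $\qquad\Box$

**Proof of Lemma 3.4.** On $W$ we have $w_r+q=(2q-|w_r-q|)_+$. The right side is a translate of a triangle function, whose Fourier transform is nonnegative, so its norm is at most $2q$. Hence $\|w_r\|_*\le3q$. It follows that a real affine function bounded by $1$ on $W$ has norm at most $3$. Submultiplicativity gives $\|e^{ig}-1\|_*\le e^{\|g\|_*}-1$, and so
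$$\|\chi_\alpha-1\|_*\lesssim\min\{1,q\|\alpha\|\}.\tag{9}$$

We next show that every real affine function $\ell$ satisfies
$$\|\lceil\ell\rceil-\ell\|_*\lesssim\ln q.\tag{10}$$
After subtracting an affine function with integer coefficients, we may assume that the coefficients of $\ell$ lie in $[0,1)$. Then $z_w=\lceil\ell(w)\rceil=O(q)$. Consider the following inequalities in $(a,a_0,N)\in\mathbf R^{d+2}$:
$$N(z_w-1)+1\le a\cdot w+a_0\le Nz_w\qquad(w\in W).$$
They force $N\ge1$, and they are satisfied by $a\cdot w+a_0=N\ell(w)$ for large $N$. The polyhedron they define contains no line, so it has a vertex. Applying Cramer's rule and clearing the denominator gives an integer solution with $N\le q^{O(1)}$.

Put $\tilde\ell(w)=(a\cdot w+a_0)/N$. Then $\lceil\tilde\ell\rceil=\lceil\ell\rceil$ on $W$, so $\|\tilde\ell-\ell\|_*\le3$. Moreover, $\lceil\tilde\ell\rceil-\tilde\ell$ is the function $x\mapsto\lceil x/N\rceil-x/N$ on $\mathbf Z/N\mathbf Z$, evaluated at $a\cdot w+a_0$. Its Fourier coefficient at $0$ is at most $1/2$. For $0<|r|\le N/2$, its coefficient has modulus
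$$\frac1{2N|\sin(\pi r/N)|}\le\frac1{4|r|}.$$
Summing these bounds proves (10).

Write $\varphi(x)=\int\hat\varphi(\sigma)e^{i\sigma x}d\sigma$, where $\hat\varphi$ decreases faster than any power. Then
$$\psi(t)=\int\hat\varphi(\sigma)e^{i(1+\sigma/q^2)t}\,d\sigma.$$
Let $t(w)=\theta\cdot w+b$ and $\zeta=q^{-1}\lceil qt\rceil-t$. By (10), $\|\zeta\|_*\lesssim(\ln q)/q$. Therefore
$$\|g_{\theta,b}-\psi\circ t\|_*\le\int|\hat\varphi(\sigma)|\,\big\|e^{i(1+\sigma/q^2)\zeta}-1\big\|_*\,d\sigma\lesssim\frac{\ln q}q.$$
Here we used submultiplicativity for $|\sigma|\le q^2$. For $|\sigma|>q^2$ we used the trivial bound $2|W|$ and the decay of $\hat\varphi$. Finally, (9) gives
$$\|\psi\circ t-\psi(b)\chi_\theta\|_*\le\int|\hat\varphi(\sigma)|\,\|\chi_{\sigma\theta/q^2}-1\|_*\,d\sigma\lesssim\min\{1,\|\theta\|/q\}.\qquad\Box$$

**Proof of Lemma 3.5.** Fix $j$, omit it from the notation, and identify each cut $A$ with $\iota_j^{-1}(A)\subset Q^*$. Let $N(A)$ be the number of broken ordered pairs in $(4d+7)K\cap\Lambda$. All their midpoints lie in $Q^*$, so (3) gives
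$$\int N(A)\,d\nu\lesssim\epsilon|Q|^2.\tag{11}$$

*Choice of the half-space.* Call $A$ *lopsided* if $A$ or its complement contains at most $|Q|/4$ points of $2K\cap\Lambda$. In that case each $z\in Q$ on the smaller side is the midpoint of at least $|Q|/2$ broken pairs $(z+v,z-v)$ with $v\in Q$. So the smaller side contains at most $2N(A)/|Q|$ points of $Q$. Choose a half-space $G$ with $G\cap Q=\emptyset$ if $A$ is the smaller side, and with $G\supset Q$ otherwise.

A cut that is not lopsided separates at least $|Q|^2/16$ pairs in $2K\cap\Lambda$. By (1), these cuts have $\nu$-measure $O(1)$. For each of them, choose $G$ by Lemma 3.1 with $p=d+1$.

Put $\eta(A)=|(A\triangle G)\cap Q|/|Q|$. By (11) and the Cauchy–Schwarz inequality,
$$\int\eta\,d\nu\lesssim\sqrt\epsilon.\tag{12}$$
Since $Q$ is finite, we may perturb $G$ without changing $G\cap Q$, so that $G$ is $\{s\ge\theta\cdot w+b\}$ or its complement. Let $g=\pm g_{\theta,b}$ be its column sum, and let $h=F_A-g$.

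Call $A$ *active* if $g$ is not identically zero. Call it *flat* if it is active and $\|\theta\|_1\le q/4$. For flat cuts put $\gamma=\pm\psi(b)$, with the same sign as in $g$. For all other cuts put $\gamma=0$.

*Parts a) and b).* Lopsided cuts are not active, so a) follows from Lemma 3.4. The bounds on $\kappa_s$ give $\langle|h|\rangle\lesssim\eta|Q|/(qM)\lesssim q^2\eta$ and $\max|h|\lesssim q^2$. Together with (12), these prove b).

*Part c).* Let $\Delta(A)$ be the proportion of pairs $(w,s),(w',s)\in Q$ of equal height that $A$ separates. These points are at distance $O(q)$, so (1) gives $\int\Delta(A)\,d\nu\lesssim1/q$. Also $\Delta(G)\le\Delta(A)+2\eta(A)$.

Suppose that $A$ is active, and write $t(w)=\theta\cdot w+b$. There is $w_0\in W$ with $|t(w_0)|\le q^2/4+1$. A proportion $\gtrsim1$ of the vectors $v\in W$ satisfy $\theta\cdot v\ge q\|\theta\|_\infty/2$. For any two such vectors $v,v'$, the half-space $G$ separates $(w_0+v,s)$ from $(w_0-v',s)$ whenever
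$$t(w_0)\le s<t(w_0)+\tfrac12\min\{q\|\theta\|_\infty,q^2\}.$$
For $s\in q^{-1}\mathbf Z$, all these points lie in $Q$. Hence $\min\{1,\|\theta\|/q\}\lesssim\Delta(G)+q^{-3}$, and
$$\int_{\text{active}}\min\{1,\|\theta\|/q\}\,d\nu\lesssim1/q.$$
In particular, the active cuts that are not flat have measure $O(1/q)$. Lemma 3.4 now proves c).

*Part d).* By (6), uniformly in $w\in W$,
$$\int|F_A(w)|^2d\nu=q^{-2}\int\big|\psi(q^{-1}\lceil qb\rceil)\big|^2db+O(q^4\epsilon)=1+o(1).\tag{13}$$
Averaging over $w$ and using a), b) and c) gives $\int|\gamma|^2d\nu=1+o(1)$.

It remains to compare $\gamma$ with the sum on the axis. Fix $z=(0,s)$ with $\kappa_s\ne0$. Let $\mathcal E_s$ be the set of flat cuts for which $|s-b|>1/q$ and $1_A(z)\ne1_G(z)$.

For $A\in\mathcal E_s$ and each $w\in W$, choose $s_w\in q^{-1}\mathbf Z$ within $1/(2q)$ of $\theta\cdot w$. By flatness, both points $z\pm(w,s_w)$ lie in $Q$. They lie on the same side of the boundary of $G$ as $z$. So either one of them belongs to $A\triangle G$, or $A$ breaks the pair. It follows that
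$$|W|\le2\eta(A)|Q|+N_z(A),$$
where $N_z(A)$ counts the broken ordered pairs in $Q$ with midpoint $z$.

By (3), $\int N_z\,d\nu\lesssim\epsilon|Q|$. Using (12) and $|Q|/|W|\lesssim q^3$, we obtain $\nu(\mathcal E_s)\lesssim q^3\sqrt\epsilon$.

For a flat cut, $|h(0)|\le O(1/q)+\sum_s|\kappa_s|1_{\mathcal E_s}(A)$ and $g(0)=\gamma+O(1/q)$. The Cauchy–Schwarz inequality therefore gives
$$\int_{\text{flat}}|F_A(0)-\gamma|^2d\nu\lesssim q^{-2}+q^7\sqrt\epsilon=o(1).$$
Since $\int|\gamma|^2d\nu=1+o(1)$, the flat cuts account for all but $o(1)$ of the integral (13) at $w=0$. Thus $\int|F_A(0)-\gamma|^2d\nu=o(1)$, with the integral now over all cuts.

This holds for both $j$. Since $\iota_1(0,s)=\iota_2(0,s)$, we have $F_A^1(0)=F_A^2(0)$, and d) follows. $\qquad\Box$

**Proof of Lemma 3.6.** The functionals $L_a$ satisfy
$$\sum_a|L_a(g)|\le\|g\|_*,\qquad\max_a|L_a(g)|\le\langle|g|\rangle,\qquad\sum_a|L_a(g)|^2\le\langle\tau|g|^2\rangle.$$
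The first holds because the $J_a$ are nonnegative and sum to $1$, and the second is immediate. The third follows from Parseval's identity on $(\mathbf Z/q\mathbf Z)^d$ and convexity, because $\tau$ sums to $1$ on every residue class.

Put $B(g,g')=\sum_{(a,a')\in T}L_a(g)\overline{L_{a'}(g')}$. These inequalities give
$$|B(g,g')|\le\|g\|_*\|g'\|_*,\tag{14}$$
$$|B(g,h)|,\ |B(h,g)|\le D\|g\|_*\langle|h|\rangle,\qquad|B(h,h')|\le D\langle|h|^2+|h'|^2\rangle.\tag{15}$$

Apply $\sum_{(a,a')\in T}L_a\otimes\overline{L_{a'}}$ to both sides of (6). By the Cauchy–Schwarz inequality and the same Parseval bound in $2d$ variables, a matrix with entries $O(q^4\epsilon)$ contributes $O(q^4\epsilon\sqrt{|T|})$. Hence
$$\int B(F_A^j,F_A^l)\,d\nu=q^{-2}\iint B(g_{\xi^j,b},g_{\xi^l,b})\,db\,d\rho+O\big(q^4\epsilon\sqrt{|T|}\big).\tag{16}$$

On the left of (16), replace $F_A^j,F_A^l$ by $g^j,g^l$. By (15) and Lemma 3.5 a) and b), the error is $O(q^4D\sqrt\epsilon)$. Next replace $g^j,g^l$ by $\gamma^j\chi_{\theta^j},\gamma^l\chi_{\theta^l}$. By (14) and parts a) and c), the error is $o(1)$. The integrand is now $\gamma^j\overline{\gamma^l}P_T(\theta^j,\theta^l)$. By d), its integral is $\int P_T(\theta^j,\theta^l)\,d\omega+o(1)$.

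On the right of (16), replace each $g_{\xi^j,b}$ by $\psi(b)\chi_{\xi^j}$, and likewise for $l$. All these functions vanish on $W$ unless $|b|\le q^2+q\|\xi\|_1$. By (14) and Lemma 3.4, the error is at most a constant times
$$\int\Big(1+\frac{\|\xi\|}q\Big)\Big(\frac{\ln q}q+\min\Big\{1,\frac{\|\xi\|}q\Big\}\Big)d\rho(\xi).$$
This is $o(1)$ because $\rho$ has a finite first moment. Since $q^{-2}\int|\psi|^2=1$, the remaining term is $\int P_T(\xi^j,\xi^l)\,d\rho$. $\qquad\Box$

**Proof of Theorem 4.1.** Only the lower bound needs proof. We may assume that $n$ is large in terms of $\delta$. If $\epsilon>1/100$, a volume comparison for the image of $n$ equidistant points gives $n\le7^k$, which suffices. So assume $\epsilon\le1/100$.

We use the following case of the dual Sudakov inequality [Pajor and Tomczak-Jaegermann, 1986]. Let $v_1,\dots,v_m$, with $m\ge2$, have norm at most $2$ in a Hilbert space. A subset of a ball of radius $\eta$ that is $\epsilon$-separated in the seminorm $\max_j|\langle\cdot,v_j\rangle|$ has at most $\exp(C_0\eta^2\epsilon^{-2}\ln m)$ points, where $C_0$ is absolute.

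Put $s=\lfloor(100\epsilon)^{-2}\rfloor$, $m=\lceil n^{1-\delta}\rceil$ and $r=\lfloor n/2\rfloor$. Then $\binom ms\ge(m/s)^s\ge n^{\delta s}$. For an $s$-element set $S\subset\{1,\dots,m\}$, let $y_S=s^{-1/2}\sum_{j\in S}e_j$. Each sequence $(S_1,\dots,S_r)$ gives a set
$$\{0,e_1,\dots,e_m,y_{S_1},\dots,y_{S_r}\}$$
of at most $n$ points. With $k=k(n,\epsilon)$, choose an $\epsilon$-embedding $f$ of this set with $f(0)=0$.

For $0<t\le1$, the $L_1$ ball of radius $2$ in $\mathbf R^k$ contains a $t$-net of at most $(5/t)^k$ points. Round each $f(e_j)$ to a point $a_j$ of a fixed $\epsilon$-net. There are at most $(5/\epsilon)^{km}$ possible lists $(a_j)$.

For $b\in\mathbf R^k$, define $\Phi(b)\in L_2(\{1,\dots,k\}\times\mathbf R)$ by $\Phi(b)(i,t)=1_{\{b_i>t\}}-1_{\{0>t\}}$. Then $\|\Phi(b)-\Phi(b')\|^2=\|b-b'\|_1$, and
$$\langle\Phi(b),\Phi(a_j)\rangle=\tfrac12\big(\|b\|_1+\|a_j\|_1-\|b-a_j\|_1\big).$$
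Given the list $(a_j)$, say that $b$ *fits* $S$ if $\|b\|_1\le2$ and
$$\big|\langle\Phi(b),\Phi(a_j)\rangle-1+\tfrac12\|y_S-e_j\|\big|\le3\epsilon\qquad(1\le j\le m).$$
The embedding inequalities show that $f(y_{S_i})$ fits $S_i$.

The values of $\frac12\|y_S-e_j\|$ for $j\in S$ and for $j\notin S$ differ by at least $(8s)^{-1/2}\ge35\epsilon$. So if $b$ and $b'$ fit different sets, then
$$\max_j|\langle\Phi(b)-\Phi(b'),\Phi(a_j)\rangle|\ge29\epsilon.$$

Choose $\eta\in(0,1)$, depending only on $\delta$, with $C_0\eta^2\epsilon^{-2}\le\delta s/2$. Cover the $L_1$ ball of radius $2$ by at most $(5/\eta^2)^k$ balls of radius $\eta^2$. The map $\Phi$ sends each of them into a Hilbert ball of radius $\eta$. By the dual Sudakov inequality, at most $(5/\eta^2)^kn^{\delta s/2}$ sets $S$ can be fitted for a given list $(a_j)$.

Counting the sequences $(S_1,\dots,S_r)$ now gives
$$n^{\delta sr}\le(5/\epsilon)^{km}\big((5/\eta^2)^kn^{\delta s/2}\big)^r.$$
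For large $n$ we have $(m/r)\ln(5/\epsilon)\le1$. Taking logarithms,
$$\tfrac12\delta s\ln n\le k\big(1+\ln(5/\eta^2)\big).$$
Since $s\ge\frac12(100\epsilon)^{-2}$, the lower bound follows. $\qquad\Box$

## References

Ailon, N., and Chazelle, B. Approximate nearest neighbors and the fast Johnson–Lindenstrauss transform. *Proc. 38th STOC*, 557–563, 2006.

Alon, N., and Klartag, B. Optimal compression of approximate inner products and dimension reduction. *Proc. 58th FOCS*, 2017.

Ball, K. Isometric embedding in $l_p$-spaces. *European J. Combin.* 11, 305–311, 1990.

Bourgain, J., Lindenstrauss, J., and Milman, V. Approximation of zonoids by zonotopes. *Acta Math.* 162, 73–141, 1989.

Cheeger, J., and Kleiner, B. Metric differentiation, monotonicity and maps to $L^1$. *Invent. Math.* 182, 335–370, 2010.

Cheeger, J., Kleiner, B., and Naor, A. Compression bounds for Lipschitz maps from the Heisenberg group to $L_1$. *Acta Math.* 207, 291–373, 2011.

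Chiclana, R., and Iwen, M. Fast dimensionality reduction from $\ell_2$ to $\ell_p$. arXiv:2510.25541, 2025.

Deza, M., and Laurent, M. *Geometry of Cuts and Metrics*. Springer, 1997.

Figiel, T., Lindenstrauss, J., and Milman, V. The dimension of almost spherical sections of convex bodies. *Acta Math.* 139, 53–94, 1977.

Grinberg, V. S., and Sevast'yanov, S. V. Value of the Steinitz constant. *Funct. Anal. Appl.* 14, 125–126, 1980.

Jain, V. The sharp dimension bound in the Johnson–Lindenstrauss lemma. arXiv:2608.13782, 2026.

Johnson, W., and Lindenstrauss, J. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* 26, 189–206, 1984.

Kirchberger, P. Über Tchebychefsche Annäherungsmethoden. *Math. Ann.* 57, 509–540, 1903.

Larsen, K. G., and Nelson, J. Optimality of the Johnson–Lindenstrauss lemma. *Proc. 58th FOCS*, 2017.

Lee, J. R., and Raghavendra, P. Coarse differentiation and multi-flows in planar graphs. *Discrete Comput. Geom.* 43, 346–362, 2010.

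Matoušek, J. On variants of the Johnson–Lindenstrauss lemma. *Random Structures Algorithms* 33, 142–156, 2008.

Montgomery, H. L. *Ten Lectures on the Interface Between Analytic Number Theory and Harmonic Analysis*. American Mathematical Society, 1994.

Pajor, A., and Tomczak-Jaegermann, N. Subspaces of small codimension of finite-dimensional Banach spaces. *Proc. Amer. Math. Soc.* 97, 637–642, 1986.

Rojo, J., and Nguyen, T. S. Improving the Johnson–Lindenstrauss Lemma. arXiv preprint, May 2010.
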